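\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Om}{\Omega}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diver}{div}
\newcommand{\Pt}{\partial_t}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tr}{\widetilde{\rho}}
\newcommand{\tu}{\widetilde{\mathbf{u}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}

\begin{document}

\title{A short proof of the necessary conditions for state-constrained optimal control of linearized compressible Navier--Stokes equations}
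\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum principle of Doboszczak, Mohan and Sritharan for compressible viscous flow, linearized about a smooth state, is proved by direct minimization and the Hahn--Banach theorem. The proof needs neither Ekeland's principle, nor spike variations, nor strict convexity of a dual norm, and it also gives the principle pointwise in time. The original statement allows all multipliers to vanish. The pair of multipliers constructed here is nonzero if the sum of the constraint set and some compact set has an interior point. An example shows that without an additional hypothesis there may be no nonzero pair.
\end{abstract}

\section{Introduction}

\subsection{Governing equations}
Fix $T>0$ and a bounded open set $\Om\subset\mathbb{R}^3$ with $C^\infty$ boundary, and put $Q_T=(0,T)\times\Om$. Let $(\tr,\tu)\in C^\infty(\overline{Q_T})$ solve the barotropic Navier--Stokes equations
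\begin{equation}\label{NS}
\Pt\tr+\diver(\tr\tu)=0,\qquad
\tr(\Pt\tu+\tu\cdot\nabla\tu)+\nabla p(\tr)+A\tu=\tr\,\mathbf{f},
\end{equation}
with $\tr\ge m>0$ and $\tu=0$ on $\partial\Om$. Here $p\in C^2(0,\infty)$ is the pressure law, $\mathbf f$ is the body force, and
\[
A\bv=-\diver\mathbb{S}(\nabla\bv)=-\mu\Delta\bv-\nu\nabla\diver\bv
\]
is the Newtonian viscous term, with shear viscosity $\mu>0$ and bulk viscosity $\nu-\mu/3\ge0$.

A perturbation $y=(\rho,\bu)$ of this flow, driven by a distributed control $\bU$, obeys the linear system
\begin{equation}\label{lin}
\begin{gathered}
\Pt\rho+\diver(\rho\tu+\tr\bu)=0,\qquad \tr\,\Pt\bu+A\bu+B(\rho,\bu)=\bU,\\
\bu|_{\partial\Om}=0,\qquad (\rho,\bu)|_{t=0}=(\rho_0,\bu_0)\in H^1(\Om)\times H^1_0(\Om;\mathbb{R}^3),
\end{gathered}
\end{equation}
where
\[
B(\rho,\bu)=\tr(\bu\cdot\nabla\tu+\tu\cdot\nabla\bu)+\nabla(p'(\tr)\rho)+\rho\bb,
\qquad \bb=\Pt\tu+\tu\cdot\nabla\tu-\mathbf{f}.
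\]
By \eqref{NS}, $\bb=-\tr^{-1}(\nabla p(\tr)+A\tu)$ is bounded. Hence $B$ is a first order operator with bounded coefficients.

\subsection{Notation}
Subscripts $t$ and $x$ refer to $(0,T)$ and $\Om$. The norm of $L^2(Q_T)$ is $\|\cdot\|$. Its inner product, as well as any duality pairing, is written $\langle\cdot,\cdot\rangle$, and $\langle\cdot,\cdot\rangle_\Om$ is the pairing over $\Om$ at a fixed time. Constants denoted by $C$ or implied by $\lesssim$ depend only on $T$, $\Om$ and the coefficients of \eqref{lin}. We set
\[
Y=L^2_t(L^2_x\times H^1_{0,x}),\qquad Y^*=L^2_t(L^2_x\times H^{-1}_x).
\]
The Banach space $\cE$ consists of the pairs $(\rho,\bu)$ with
\[
\rho\in L^\infty_t(H^1_x),\quad \Pt\rho\in L^\infty_t(L^2_x),\quad
\bu\in L^\infty_t(H^1_{0,x})\cap L^2_t(H^2_x),\quad \Pt\bu\in L^2_t(L^2_x),
\]
and $\cE_0$ is the subspace of pairs vanishing at $t=0$. Define $\cP:\cE\to L^2(Q_T;\mathbb{R}^4)$ by
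\[
\cP(\rho,\bu)=\Big(\Pt\rho+\diver(\rho\tu+\tr\bu),\ \Pt\bu+\tr^{-1}\big(A\bu+B(\rho,\bu)\big)\Big).
\]
The differential equations in \eqref{lin} then read $\cP y=(0,\tr^{-1}\bU)$.

\subsection{Strong solutions of the governing equations}
The control problem is posed in terms of the following well-posedness result \cite[Theorem 1.1]{DMS}. A short proof is included in the Appendix, so that no result of \cite{DMS} is assumed.

\begin{theorem}\label{wp}
For every $\bU\in L^2(Q_T;\mathbb{R}^3)$, system \eqref{lin} has exactly one solution $y[\bU]\in\cE$, and
\[
\|y[\bU]\|_{\cE}\lesssim\|\rho_0\|_{H^1_x}+\|\bu_0\|_{H^1_x}+\|\bU\|.
\]
\end{theorem}

Thus $y[\bU]=y[0]+S\bU$, where $S:L^2(Q_T;\mathbb{R}^3)\to\cE_0$ is linear and bounded, and $\cP S\bU=(0,\tr^{-1}\bU)$.

\subsection{Optimal control problem}
Let $X$ be a real Banach space, let $W\subset X$ be nonempty, closed and convex, and let $F:Y\to X$ be continuously Fr\'echet differentiable. The distance to $W$ is denoted by $d_W$; it is convex and $1$-Lipschitz. Fix a target $y_d=(\rho_d,\bu_d)\in L^2(Q_T;\mathbb{R}^4)$. Let $\overline B_R$ be the closed ball of radius $R>0$ about $0$ in $L^2(\Om;\mathbb{R}^3)$, and put $\Uad=L^2(0,T;\overline B_R)$. The problem is
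\begin{equation}\label{P}\tag{P1}
\text{minimize}\quad \cJ(\bU)=\tfrac12\|y[\bU]-y_d\|^2+\tfrac12\|\bU\|^2
\quad\text{over }\bU\in\Uad\text{ with }F(y[\bU])\in W.
\end{equation}
A minimizer $\bU^*$ is called an optimal control, and we write $y^*=(\rho^*,\bu^*)=y[\bU^*]$.

Maximum principles for incompressible flow were obtained by Fattorini and Sritharan \cite{FS} and by Wang and Wang \cite{WW}; see Mohan \cite{Mohan} for recent work on constraints of finite codimension. Chowdhury and Ramaswamy \cite{CR} derived an optimality system for boundary control of linearized compressible flow.

The maximum principle for \eqref{P} is due to Doboszczak, Mohan and Sritharan \cite[Theorem 2.2]{DMS}, who also assume that $X^*$ is strictly convex. They apply Ekeland's principle in a metric adapted to spike variations. They then differentiate the state along a spike by means of an evolution operator and Lebesgue points, differentiate $d_W^2$, and pass to the limit in a family of adjoint systems.

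The proof below rests on two features of \eqref{P}. The operator $S$ is compact with values in $Y$, so the penalized problems have exact minimizers. The set $\Uad$ is convex, so multipliers for these minimizers come from separating two convex sets, one of which is open. The adjoint system is solved only once, after the limit has been taken, by dualizing the basic energy estimate. None of the steps of \cite{DMS} listed above is needed.

The ingredients are classical, and we do not claim a new abstract multiplier rule. Penalization with a term centered at the minimizer goes back at least to McShane \cite{McS}. The closest argument we know is that of B\"orgens, Kanzow, Mehlitz and Wachsmuth \cite[Proposition 3.3]{BKMW}, and Step 1 of Section~\ref{sec:proof} is the same convergence argument. They use Ekeland's principle and Clarke's calculus where we use compactness and separation. Liu, L\"u, Zhang and Zhang \cite[Theorem 2.1]{LLZZ} prove a general multiplier rule under a finite codimension hypothesis, again through Ekeland's principle. Our Step 4 is a form of the lemma in Li and Yong \cite[Lemma 3.6, p.~142]{LY}, with the hypothesis expressed by a compact set as in the theory of compactly epi-Lipschitzian sets \cite{BLM}. The construction of the adjoint state is the method of transposition \cite{Lions}.

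\section{The necessary conditions and main theorem}
Introduce multipliers $\lambda\in\mathbb{R}$ for the cost, $\eta\in X^*$ for the state constraint, and $q=(\sigma,\bxi)$ for the equations. The functional
\[
\tfrac\lambda2\big(\|y-y_d\|^2+\|\bU\|^2\big)+\langle\cP y-(0,\tr^{-1}\bU),q\rangle+\langle\eta,F(y)\rangle
\]
is stationary in $y$ at $y^*$, for fixed initial data, precisely when
\begin{equation}\label{weak}
\langle\cP\phi,q\rangle=\lambda\langle y_d-y^*,\phi\rangle-\langle\eta,F'(y^*)\phi\rangle
\qquad\text{for all }\phi\in\cE_0.
\end{equation}
Integration by parts turns this into the adjoint system
\begin{equation}\label{adj}
\begin{aligned}
&-\Pt\sigma-\tu\cdot\nabla\sigma=-\tr^{-1}\bxi\cdot\bb+p'(\tr)\diver(\tr^{-1}\bxi)
+\lambda(\rho_d-\rho^*)-F_\rho(y^*)^*\eta,\\
&-\Pt\bxi-\diver(\bxi\otimes\tu)+(\nabla\tu)^T\bxi=\tr\nabla\sigma-A(\tr^{-1}\bxi)
+\lambda(\bu_d-\bu^*)-F_{\bu}(y^*)^*\eta,\\
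&\bxi|_{\partial\Om}=0,\qquad \sigma(T)=0,\quad\bxi(T)=0,
\end{aligned}
\end{equation}
where $\diver(\bxi\otimes\tu)=\sum_i\partial_i(\widetilde u_i\bxi)$ and $((\nabla\tu)^T\bxi)_i=\bxi\cdot\partial_i\tu$. This is system (9) of \cite{DMS}, with its scalar factor $\zeta$ equal to $1$, as in the proof given there.

\begin{definition}\label{defweak}
A weak solution of \eqref{adj} is a pair $q=(\sigma,\bxi)\in Y\cap L^\infty_t(L^2_x)$ satisfying \eqref{weak}.
\end{definition}

Such a pair solves the two equations in the sense of distributions, since $C_c^\infty(Q_T;\mathbb{R}^4)\subset\cE_0$. The boundary condition holds because $q\in Y$. For the terminal condition, take $\phi=\theta(t)\psi(x)$ with $\psi\in C_c^\infty(\Om;\mathbb{R}^4)$, $\theta\in C^\infty([0,T])$ and $\theta(0)=0$. Then \eqref{weak} has the form $\int_0^T\theta'\langle q,\psi\rangle_\Om\dd t=\int_0^T\theta\kappa\dd t$, with $\kappa\in L^2(0,T)$ independent of $\theta$. Hence $\langle q,\psi\rangle_\Om$ belongs to $H^1(0,T)$ and vanishes at $T$.

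\begin{theorem}\label{main}
Under the assumptions of Section 1, let $\bU^*$ be an optimal control for \eqref{P}. There exist $\lambda\in[0,1]$, an element $\eta$ of the convex subdifferential $\partial d_W(F(y^*))$, and a weak solution $(\sigma,\bxi)$ of \eqref{adj} such that
\begin{align}
\tfrac\lambda2\|\bU^*\|^2-\langle\tr^{-1}\bxi,\bU^*\rangle&\le\tfrac\lambda2\|\bV\|^2-\langle\tr^{-1}\bxi,\bV\rangle
&&\text{for all }\bV\in\Uad,\label{max}\\
\langle\eta,w-F(y^*)\rangle&\le0&&\text{for all }w\in W.\label{cone}
\end{align}
Moreover, $(\lambda,\eta)\ne(0,0)$ provided that
\begin{equation}\label{H}\tag{H}
W+\Sigma\ \text{ has an interior point for some compact set }\Sigma\subset X.
\end{equation}
\end{theorem}

Taking $\bV$ constant in time gives \cite[Theorem 2.2]{DMS} in full; \eqref{H} is not needed for this.

\begin{remark}
The statement in \cite{DMS} has no nontriviality clause, so read literally it is satisfied by $\lambda=0$, $\eta=0$, $q=0$. The proof there takes a weak-$*$ limit of normalized multipliers, as ours does, and such a limit can vanish. It is the last assertion of Theorem~\ref{main} that makes the conditions informative. Proposition~\ref{ex} shows that this assertion becomes false if \eqref{H} is omitted.
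\end{remark}

\begin{remark}
Condition \eqref{H} holds if $\dim X<\infty$ or if $W$ has an interior point. More generally, it holds if $W$ contains a nonempty relatively open subset of a closed affine subspace of finite codimension: take for $\Sigma$ the closed unit ball of a finite-dimensional complement.
\end{remark}

\section{Mathematical preliminaries}
We need three facts about the linear system: compactness, an energy estimate, and the dual form of that estimate.

\begin{lemma}\label{cpt}
If $\bU_n\rightharpoonup\bU$ weakly in $L^2(Q_T)$, then $S\bU_n\to S\bU$ strongly in $Y$.
\end{lemma}
\begin{proof}
The Aubin--Lions lemma \cite{Simon} states that if $E_0\subset E\subset E_1$ are continuously embedded Banach spaces and the first embedding is compact, then $L^2_t(E_0)\cap H^1_t(E_1)$ embeds compactly in $L^2_t(E)$. Take $E_0=H^1_x\times(H^2_x\cap H^1_{0,x})$, $E=L^2_x\times H^1_{0,x}$ and $E_1=L^2_x\times L^2_x$. It follows that $\cE$ embeds compactly in $Y$, and $S$ is bounded into $\cE$.
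\end{proof}

\begin{lemma}\label{energy}
If $\phi\in\cE_0$ and $\cP\phi=g+h$ with $g\in Y^*$ and $h\in L^1_t(L^2_x)$, then
\[
N:=\|\phi\|_{L^\infty_t(L^2_x)}+\|\phi\|_Y\lesssim\|g\|_{Y^*}+\|h\|_{L^1_t(L^2_x)}.
\]
In particular, $\cP$ is injective on $\cE_0$.
\end{lemma}
\begin{proof}
Write $\phi=(z,\bv)$ and $e(t)=\frac12\int_\Om(z^2+\tr|\bv|^2)\dd x$, and pair the equation with $\widehat\phi=(z,\tr\bv)$. Since $\tu$ and $\bv$ vanish on $\partial\Om$, we have $\langle A\bv,\bv\rangle_\Om\ge\mu\|\nabla\bv\|_{L^2_x}^2$ and
\[
\int_\Om z\diver(z\tu)\dd x=\frac12\int_\Om z^2\diver\tu\dd x,\qquad
\int_\Om\bv\cdot\nabla(p'(\tr)z)\dd x=-\int_\Om p'(\tr)z\diver\bv\dd x.
\]
No derivative of $z$ in $x$ remains, so all lower order terms are bounded by $C(e+e^{1/2}\|\nabla\bv\|_{L^2_x})$. Young's inequality gives
\[
e'+\tfrac\mu2\|\nabla\bv\|^2_{L^2_x}\le Ce+|\langle g+h,\widehat\phi\rangle_\Om|\quad\text{a.e. in }(0,T).
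\]
Now $e(0)=0$, and multiplication by $\tr$ is bounded on $L^2_x$ and $H^1_{0,x}$. By Gr\"onwall's lemma,
\[
N^2\lesssim\int_0^T|\langle g+h,\widehat\phi\rangle_\Om|\dd t\lesssim\big(\|g\|_{Y^*}+\|h\|_{L^1_t(L^2_x)}\big)N.\qedhere
\]
\end{proof}

\begin{lemma}\label{dual}
For every $\gamma\in Y^*$ there is $q\in Y\cap L^\infty_t(L^2_x)$ such that $\langle\cP\phi,q\rangle=\langle\gamma,\phi\rangle$ for all $\phi\in\cE_0$. In particular, \eqref{adj} has a weak solution for every $(\lambda,\eta)\in\mathbb{R}\times X^*$.
\end{lemma}
\begin{proof}
Consider the subspace of pairs $(g,h)\in Y^*\times L^1_t(L^2_x)$ such that $g+h=\cP\phi$ for some $\phi\in\cE_0$. By Lemma~\ref{energy}, the linear functional $(g,h)\mapsto\langle\gamma,\phi\rangle$ is well defined and bounded on it. A Hahn--Banach extension has the form $\langle g,q\rangle+\langle h,q_1\rangle$ with $q\in Y$ and $q_1\in L^\infty_t(L^2_x)$. It vanishes on $(g,-g)$ for every $g\in L^2(Q_T)$, so $q=q_1$. Evaluating it on $(\cP\phi,0)$ gives the identity.
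\end{proof}

\section{Proof of the Pontryagin maximum principle}\label{sec:proof}
We prove Theorem~\ref{main}. Put
\[
G(\bU)=F(y[\bU]),\qquad x^*=G(\bU^*),\qquad j(\bU)=\cJ(\bU)+\|\bU-\bU^*\|^2.
\]
The maps $G$ and $j$ are $C^1$ on $L^2(Q_T;\mathbb{R}^3)$. By Lemma~\ref{cpt}, $G$ takes weakly convergent sequences to norm convergent ones. The functionals $\cJ$ and $j$ are convex and continuous, hence weakly lower semicontinuous. The set $\Uad$ is closed, convex and bounded, hence weakly sequentially compact.

\medskip\noindent\emph{Step 1: penalization.}
By these facts, $j+n\,d_W\circ G$ has a minimizer $\bU_n$ on $\Uad$ for each $n\ge1$. Let $x_n=G(\bU_n)$. Comparison with $\bU^*$ gives
\begin{equation}\label{pen}
\cJ(\bU_n)+\|\bU_n-\bU^*\|^2+n\,d_W(x_n)\le\cJ(\bU^*).
\end{equation}
Pass to a subsequence with $\bU_n\rightharpoonup\overline\bU\in\Uad$. Since $d_W(x_n)\to0$, we have $G(\overline\bU)\in W$. Therefore $\liminf\cJ(\bU_n)\ge\cJ(\overline\bU)\ge\cJ(\bU^*)$, and \eqref{pen} shows that $\bU_n\to\bU^*$ in norm.

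\medskip\noindent\emph{Step 2: separation.}
Consider the convex subsets of $\mathbb{R}\times X$
\begin{align*}
O_n&=\{(s,x):\ s+n\,d_W(x)<n\,d_W(x_n)\},\\
M_n&=\big\{\big(j'(\bU_n)(\bV-\bU_n),\ x_n+G'(\bU_n)(\bV-\bU_n)\big):\ \bV\in\Uad\big\}.
\end{align*}
They are disjoint. Indeed, let $(s,x)\in M_n$ correspond to $\bV$. At the control $\bU_n+\theta(\bV-\bU_n)\in\Uad$, as $\theta\downarrow0$, the value of $j$ is $j(\bU_n)+\theta s+o(\theta)$ and the value of $G$ is $(1-\theta)x_n+\theta x+o(\theta)$. Since $\bU_n$ is a minimizer and $d_W$ is convex and Lipschitz,
\[
0\le\theta\big(s+n\,d_W(x)-n\,d_W(x_n)\big)+o(\theta),
\]
so $(s,x)\notin O_n$.

The set $O_n$ is open and contains $(-\infty,0)\times W$. By the Hahn--Banach theorem, there is a functional $(\lambda_n,\eta_n)\in\mathbb{R}\times X^*$ with $|\lambda_n|+\|\eta_n\|_{X^*}=1$ whose values on $O_n$ do not exceed its values on $M_n$. Evaluate it at $(s,w)$ with $s<0$ and $w\in W$. Letting $s\to-\infty$ gives $\lambda_n\ge0$, and letting $s\uparrow0$ gives
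\begin{equation}\label{sepn}
\langle\eta_n,w-x_n\rangle\le\lambda_nj'(\bU_n)(\bV-\bU_n)+\langle\eta_n,G'(\bU_n)(\bV-\bU_n)\rangle
\qquad(w\in W,\ \bV\in\Uad).
\end{equation}

\medskip\noindent\emph{Step 3: the limit.}
By the Banach--Alaoglu theorem, a subnet of $(\lambda_n,\eta_n)$ converges weakly-$*$ to some $(\lambda,\eta)$ with $\lambda\in[0,1]$ and $\|\eta\|_{X^*}\le1$. In \eqref{sepn} the bounded functionals $\eta_n$ act on norm convergent vectors, and $j'(\bU^*)=\cJ'(\bU^*)$. Hence
\begin{equation}\label{sep}
\langle\eta,w-x^*\rangle\le\lambda\cJ'(\bU^*)(\bV-\bU^*)+\langle\eta,G'(\bU^*)(\bV-\bU^*)\rangle
\qquad(w\in W,\ \bV\in\Uad).
\end{equation}
The choice $\bV=\bU^*$ is \eqref{cone}. Consequently $\langle\eta,x-x^*\rangle\le\langle\eta,x-w\rangle\le\|x-w\|_X$ for all $x\in X$ and $w\in W$. Taking the infimum over $w$ shows that $\eta\in\partial d_W(x^*)$.

Let $(\sigma,\bxi)$ be a weak solution of \eqref{adj}, given by Lemma~\ref{dual}. Put $\phi=S(\bV-\bU^*)\in\cE_0$, so that $\cP\phi=(0,\tr^{-1}(\bV-\bU^*))$. The choice $w=x^*$ in \eqref{sep}, followed by \eqref{weak}, gives
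\[
0\le\lambda\langle\bU^*,\bV-\bU^*\rangle+\lambda\langle y^*-y_d,\phi\rangle+\langle\eta,F'(y^*)\phi\rangle
=\langle\lambda\bU^*-\tr^{-1}\bxi,\bV-\bU^*\rangle.
\]
Adding $\frac\lambda2\|\bV-\bU^*\|^2\ge0$ to the right side yields \eqref{max}.

\medskip\noindent\emph{Step 4: nontriviality.}
Assume \eqref{H}. After translating $\Sigma$, the set $W+\Sigma$ contains a ball of radius $r>0$ about $0$. The choice $\bV=\bU_n$ in \eqref{sepn} gives $\langle\eta_n,w\rangle\le\langle\eta_n,x_n\rangle$ on $W$, so
\[
r(1-\lambda_n)=r\|\eta_n\|_{X^*}\le\langle\eta_n,x_n\rangle+\max_{x\in\Sigma}\langle\eta_n,x\rangle.
\]
A bounded weakly-$*$ convergent net converges uniformly on compact sets. Thus
\[
r(1-\lambda)\le\langle\eta,x^*\rangle+\max_{x\in\Sigma}\langle\eta,x\rangle,
\]
which excludes $(\lambda,\eta)=(0,0)$. This proves Theorem~\ref{main}.\qed

\begin{remark}[Pointwise form]
For a.e.\ $t$, the value $\bU^*(t)$ minimizes
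\[
\bW\mapsto\tfrac\lambda2\|\bW\|_{L^2_x}^2-\langle\tr^{-1}(t)\bxi(t),\bW\rangle_\Om
\]
on $\overline B_R$. To see this, apply \eqref{max} with $\bV=\bW$ on an arbitrary measurable set of times and $\bV=\bU^*$ elsewhere. This gives the comparison with each fixed $\bW$ for a.e.\ $t$. Then let $\bW$ range over a countable dense subset of $\overline B_R$.
\end{remark}

\begin{remark}[Normality]
The set $\Sigma_0=-x^*-G'(\bU^*)(\Uad-\bU^*)$ is compact by Lemma~\ref{cpt}. Robinson's constraint qualification (cf.\ \cite{ZK}) says that $0$ is interior to $W+\Sigma_0$, so it implies \eqref{H}. It also forces $\lambda>0$. Indeed, if $\lambda=0$, then $\eta\le0$ on $W+\Sigma_0$ by \eqref{sep}, so $\eta=0$, contrary to Step 4.
\end{remark}

\section{Nonexistence of nonzero multipliers}
Constraints whose derivative has dense, nonclosed range are a classical obstruction to multiplier rules; see \cite{Brokate} and \cite[Example 3.5]{BKMW} for counterexamples in abstract settings. The obstruction occurs within the hypotheses of \cite{DMS}, even if \eqref{max} is required only for constant controls.

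\begin{proposition}\label{ex}
Let $\rho_0=0$, $\bu_0=0$, $X=\ell^2$ and $W=\{0\}$. There are a target $y_d$ and a bounded linear map $F:Y\to X$ such that $\bU^*=0$ is the unique optimal control, and the following holds. If $(\lambda,\eta)\in\mathbb{R}\times X^*$ and a corresponding weak solution in the sense of Definition~\ref{defweak} satisfy \eqref{max} for all time-independent $\bV\in\overline B_R$, then $(\lambda,\eta)=(0,0)$.
\end{proposition}
\begin{proof}
Here $y[\bU]=S\bU$. Let $Z$ be the closure in $L^2(Q_T;\mathbb{R}^4)$ of the space of states $S\bV$ with $\bV$ independent of time. Since $S$ is injective, $Z$ has an infinite orthonormal basis $(e_i)_{i\ge1}$. Define
\[
F(y)=\big(i^{-1}\langle y,e_i\rangle\big)_{i\ge1},\qquad y_d=\sum_{i\ge1}i^{-1}e_i.
\]
The state constraint means $S\bU\perp Z$. It implies $2\cJ(\bU)=\|S\bU\|^2+\|y_d\|^2+\|\bU\|^2$, so $0$ is the unique optimal control.

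Apply \eqref{max} to $\pm\theta\bV$, divide by $\theta$ and let $\theta\downarrow0$. This gives $\langle\tr^{-1}\bxi,\bV\rangle=0$ for every time-independent $\bV$. By \eqref{weak} with $\phi=S\bV$, the element $\sum_i i^{-1}(\lambda-\eta_i)e_i$ of $Z$ is orthogonal to $Z$. Hence $\eta_i=\lambda$ for all $i$, and $\eta\in\ell^2$ forces $\lambda=0$ and $\eta=0$.
\end{proof}

\appendix
\section{Proof of Theorem \ref{wp}}
We use the standard splitting into a transport equation and a parabolic system (cf.\ \cite{Valli}). The only quoted result is elliptic regularity for the Lam\'e operator \cite[Lemma 4.32]{NS}: with $\Om$, $\mu$ and $\nu$ as in Section 1, if $\bv\in H^1_{0,x}$ and $A\bv\in L^2_x$, then $\bv\in H^2_x$ and
\begin{equation}\label{lame}
\|\bv\|_{H^2_x}\lesssim\|A\bv\|_{L^2_x}.
\end{equation}

\subsection{Estimates for the decoupled equations}
Let $I=[t_0,t_0+\tau]\subset[0,T]$, and let $(\rho_0,\bu_0)\in H^1_x\times H^1_{0,x}$ now denote data at time $t_0$. All constants are independent of $I$.

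Since $\tu$ is smooth and vanishes on $\partial\Om$, its flow $\Phi_t$ from time $t_0$ consists of smooth diffeomorphisms of $\overline\Om$. These maps and their inverses are bounded in $C^2$, uniformly in $t$ and $t_0$. Put $J_t=\det\nabla\Phi_t$. For smooth data, the equation $\Pt\rho+\diver(\rho\tu)=g$ is solved by
\[
\rho(t,\Phi_t(x))J_t(x)=\rho_0(x)+\int_{t_0}^tg(s,\Phi_s(x))J_s(x)\dd s.
\]
The chain rule and a change of variables give
\begin{equation}\label{tr}
\sup_I\|\rho\|_{H^1_x}\lesssim\|\rho_0\|_{H^1_x}+\|g\|_{L^2(I;H^1_x)}.
\end{equation}
By density, this linear solution operator extends to all $\rho_0\in H^1_x$ and $g\in L^2(I;H^1_x)$, with values in $C(I;H^1_x)$.

Next consider $\tr\,\Pt\bu+A\bu=\bh\in L^2(I;L^2_x)$, with $\bu(t_0)=\bu_0$ and $\bu|_{\partial\Om}=0$. Equip $H^1_{0,x}$ with the equivalent norm $|\bv|_A=\langle A\bv,\bv\rangle_\Om^{1/2}$. Take Galerkin approximations in an orthonormal basis of this space, starting from the orthogonal projections of $\bu_0$. They exist because $\tr\ge m$ makes the mass matrices positive definite. Testing with the time derivative shows that they satisfy
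\[
|\bu(t)|_A^2+m\int_{t_0}^t\|\Pt\bu\|^2_{L^2_x}\dd s\le|\bu_0|_A^2+m^{-1}\int_{t_0}^t\|\bh\|^2_{L^2_x}\dd s\qquad(t\in I).
\]
A weak limit solves the problem and satisfies the same bound. Applying \eqref{lame} to $A\bu=\bh-\tr\,\Pt\bu$, we obtain
\begin{equation}\label{par}
\sup_I\|\bu\|_{H^1_x}+\|\bu\|_{L^2(I;H^2_x)}+\|\Pt\bu\|_{L^2(I;L^2_x)}\lesssim\|\bu_0\|_{H^1_x}+\|\bh\|_{L^2(I;L^2_x)}.
\end{equation}
Testing the homogeneous equation with $\bu$ and using Gr\"onwall's lemma shows that this solution is unique. It therefore depends linearly on $(\bu_0,\bh)$.

\subsection{The coupled system}
Let $D=L^\infty(I;H^1_{0,x})\cap L^2(I;H^2_x)$. Given $\bv\in D$, solve the transport equation for $\rho$ with $g=-\diver(\tr\bv)$, and then the parabolic system for $\bu$ with $\bh=\bU-B(\rho,\bv)$. Since $B$ is of first order with bounded coefficients, \eqref{tr} gives
\[
\|B(\rho,\bv)\|_{L^2(I;L^2_x)}\lesssim\sqrt\tau\,\big(\|\rho_0\|_{H^1_x}+\|\bv\|_D\big).
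\]
By \eqref{par},
\[
\|\bu\|_D\le C\big(\|\rho_0\|_{H^1_x}+\|\bu_0\|_{H^1_x}+\|\bU\|\big)+C\sqrt\tau\,\|\bv\|_D.
\]
The map $\bv\mapsto\bu$ is affine, and the case of zero data shows that its linear part has norm at most $C\sqrt\tau$. If $C\sqrt\tau\le\frac12$, it has a fixed point. This fixed point solves \eqref{lin} on $I$ and is bounded in $D$ by a constant times the norm of the data.

The length $\tau$ depends neither on $t_0$ nor on the data, so finitely many steps reach $T$. Estimates \eqref{tr} and \eqref{par}, together with $\Pt\rho=-\diver(\rho\tu+\tr\bu)$, give the bound in $\cE$. Uniqueness follows from Lemma~\ref{energy}, whose proof does not use Theorem~\ref{wp}.\qed

\end{document}
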